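# Sharp worst-case win odds for deterministic two-arm treatment rules: contrast weighted learning and its best possible improvement

Claude

*Autonomous unpublished manuscript*

Treatment rules for ordinal or heavy-tailed outcomes are naturally assessed by comparing pairs of patients. Contrast weighted learning (CWL), introduced by Guo and Ni, selects the rule that compares most favorably with its own opposite. We determine how well the selected rule compares with all other candidates, and how much any method could improve on it. We consider two treatments, deterministic rules, and a real-valued outcome with an arbitrary distribution. With the win indicator, no candidate has win odds above $5/3$ against the population CWL rule, and no other fixed contrast function gives a smaller worst-case constant. Dividing the CWL value by a simple rank-based quantity lowers the guarantee to $\sqrt2$. This constant is optimal: in a population with a binary covariate and a seven-category outcome, every rule loses to another at odds $\sqrt2$. For Vapnik–Chervonenkis classes and known propensity scores bounded away from zero, an estimator based on exact weighted classification attains the optimal guarantee up to an error of order $n^{-1/2}$. For partially ordered outcomes, the constant $5/3$ of CWL cannot be improved.

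**KEYWORDS**
contrast function, individualized treatment rule, isoperimetric inequality, minimax lower bound, nontransitivity, win odds

## 1 | INTRODUCTION

The purpose of an individualized treatment rule is to give a patient population better outcomes than competing rules would. What counts as better depends on how outcomes are compared. Regression methods<sup>1</sup> and outcome weighted learning<sup>2</sup> compare means, which can be unstable under heavy tails and depend on the coding of an ordinal scale. Guo and Ni<sup>3</sup> addressed these difficulties with contrast weighted learning (CWL). Its value function is the expected contrast between a patient who follows a rule and an independent patient who receives the opposite of the recommendation. The most robust contrast they consider, the win indicator, records only which patient fares better.

A clinician who adopts such a rule may reasonably ask whether another candidate would defeat it in a randomized trial analyzed by the same comparison. That trial would report the net benefit<sup>4</sup> or the win odds.<sup>5</sup> The theory of CWL does not answer this question, because its value function sets each rule against a different opponent. Recent methods that compare the two treatments conditionally on covariates<sup>6,7</sup> optimize yet another criterion.

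The obstacle is that pairwise wins are not transitive, as Efron's dice show.<sup>8</sup> Earlier work on this phenomenon follows two main lines. One bounds the strength of a cycle. Usiskin<sup>9</sup> and Trybuła<sup>10</sup> showed that the smallest winning probability in a cycle of independent random variables is below $3/4$, and that this constant is sharp. The optimum for each cycle length is also known.<sup>11</sup> Hence every finite class contains a rule against which all win odds are at most $3$, which is the best earlier guarantee we are aware of. The other line separates Mann–Whitney comparisons into a part explained by mean ranks and a circular remainder, as in Brown and Hettmansperger.<sup>12</sup>

Treatment rules have a structure that arbitrary dice lack. With two treatments, the outcome distributions of a rule and of its opposite always add up to the same measure. CWL is built on this pairing, and it changes the extremal problem.

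In this article, we solve that problem for deterministic rules, two treatments, and real-valued outcomes. The best worst-case win odds within the CWL framework are $5/3$, and the win indicator attains them. The best worst-case win odds over all methods are $\sqrt2$, and a normalized version of CWL attains them. Thus $2-\sqrt2\approx0.586$ takes the place of the classical winning probability $3/4$. We also identify two settings that leave little or no room to improve on CWL: small treatment effects and partially ordered outcomes.

Section 2 defines the criterion and the normalized method. Section 3 states the results, Section 4 presents the extremal populations, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 | METHODOLOGY

### 2.1 | Contrast weighted learning

Let $X$ be the covariates, $A\in\{-1,1\}$ the treatment, and $Y=Y^{(A)}$ the outcome, with larger values preferred. The potential outcomes $Y^{(1)},Y^{(-1)}$ are real-valued unless stated otherwise, and ties are allowed. We assume no unmeasured confounding and a positive propensity score $\pi(a,x)=\Pr(A=a\mid X=x)$.

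A rule is a measurable map $d:\mathcal X\to\{-1,1\}$, and $P_d$ is the distribution of $Y^{(d(X))}$. The pooled measure
$$H=P_d+P_{-d}$$
has mass 2 and does not depend on $d$.

As in Guo and Ni,<sup>3</sup> a contrast function is a real-valued antisymmetric function $h(y,y')$ that is nondecreasing in $y$ and positive when $y>y'$. Their inverse probability weighted value function equals
$$V_h(d)=\iint h(y,y')\,P_d(dy)P_{-d}(dy')=\int u_h\,dP_d,\qquad u_h(y)=\int h(y,y')\,H(dy'),\tag{1}$$
whenever the integrals exist. The second equality follows from antisymmetry. By a CWL rule in a class $\mathcal D$ we mean a maximizer of $V_h$ over $\mathcal D$. We write $V$ for the value under the win indicator $h(y,y')=\operatorname{sgn}(y-y')$.

### 2.2 | Head-to-head deficit

For finite signed measures, let $B(\mu,\nu)=\iint\operatorname{sgn}(y-y')\,\mu(dy)\nu(dy')$. The net benefit of $d'$ over $d$ is
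$$N(d',d)=B(P_{d'},P_d),$$
so $V(d)=N(d,-d)$. Counting ties as half a win, $d'$ wins with probability $(1+N)/2$, and its win odds are $(1+N)/(1-N)$. We define the deficit of $d\in\mathcal D$ as
$$\Delta(d)=\sup_{d'\in\mathcal D}N(d',d).$$
Deficits of $1/2$, $1/4$, and $3-2\sqrt2$ correspond to win odds of $3$, $5/3$, and $\sqrt2$.

Our population upper bounds hold for every class $\mathcal D$. The lower bounds require that $\mathcal D$ shatter two points, meaning that it contains all four treatment patterns at some pair $x_0,x_1$. Linear rules with an intercept and Gaussian kernel rules both have this property.

### 2.3 | Normalized contrast weighted learning

Throughout, we fix the constants
$$c=3-2\sqrt2\approx0.171573,\qquad m=2^{1/4}(1+\sqrt2)\approx2.871000,\qquad\theta=2-\frac m2\approx0.564500.$$
The pooled rank of an outcome $y$ is $H(-\infty,y)+\xi H\{y\}\in[0,2]$, where an independent uniform variable $\xi$ on $[0,1]$ breaks ties. Let $C(d)$ be the probability that the pooled rank of an outcome drawn from $P_d$ lies in $[\theta,2-\theta]$. This interval is the central 43.55% of the pooled distribution. The normalized value is
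$$U(d)=\frac{V(d)}{1+C(d)}.\tag{2}$$
Normalized CWL maximizes $U$ over $\mathcal D$. As a ratio of two expectations, $U$ is a weighted utility in the sense of Chew<sup>13</sup> and Fishburn.<sup>14</sup>

Given i.i.d. observations $(Y_i,A_i,X_i)$, put $\pi_i=\pi(A_i,X_i)$ and let $\hat H$ place mass $1/(n\pi_i)$ at each $Y_i$. Let $\hat u_i=n^{-1}\sum_j\operatorname{sgn}(Y_i-Y_j)/\pi_j$. Let $\hat g_i$ be the fraction of the interval from $\hat H(-\infty,Y_i)$ to $\hat H(-\infty,Y_i]$ that lies in $[\theta,2-\theta]$. Define
$$\hat V(d)=\frac1n\sum_i\frac{I(A_i=d(X_i))\,\hat u_i}{\pi_i},\qquad\hat C(d)=\frac1n\sum_i\frac{I(A_i=d(X_i))\,\hat g_i}{\pi_i},$$
and let $\hat d_n$ maximize $\hat U=\hat V/(1+\hat C)$ over $\mathcal D$.

Dinkelbach's method<sup>15</sup> reduces this problem to weighted classification. Starting from $t=0$, find a rule $d\in\mathcal D$ that maximizes
$$\sum_i I(A_i=d(X_i))\,\frac{\hat u_i-t\hat g_i}{\pi_i},$$
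set $t=\hat U(d)$, and repeat. The first fit is CWL with the 0–1 loss. Each later fit either increases $t$ or shows that $\hat V-t(1+\hat C)\le0$ on $\mathcal D$, in which case $t$ is optimal. The iteration terminates because the sample has finitely many labelings.

## 3 | THEORETICAL PROPERTIES

### 3.1 | The limit of contrast weighting

Let $\tau\in[0,1]$ be the total variation distance between the conditional distributions of $Y^{(1)}$ and $Y^{(-1)}$ given $X$, averaged over $X$. We call $\tau$ the effect size.

**Theorem 1** (Exact guarantee of CWL).

*(a) For every population and all rules $d,d'$,*
$$N(d',d)\le\frac{V(d')-V(d)}2+\frac{\tau^2}4.$$
*In particular, a CWL rule under the win indicator has deficit at most $\tau^2/4\le1/4$.*

*(b) Suppose $\mathcal D$ shatters two points. For every fixed contrast function $h$ and every $\eta\in(0,1/4)$, there is a population with two covariate values and five outcome values in which every maximizer of $V_h$ has deficit at least $1/4-\eta$.*

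The proof is in Appendix A. With the difference contrast, part (b) also covers the mean-optimal rule targeted by Q-learning and outcome weighted learning.

### 3.2 | The optimal guarantee

**Theorem 2** (Guarantee of normalized CWL). *For every population with a real-valued outcome and all rules $d,d'$,*
$$\left|N(d',d)-\frac{\{1+C(d)\}\{1+C(d')\}}m\{U(d')-U(d)\}\right|\le3-2\sqrt2.\tag{3}$$
*Consequently, for every class $\mathcal D$ and every $d\in\mathcal D$,*
$$\Delta(d)\le3-2\sqrt2+1.22\Big\{\sup_{d'\in\mathcal D}U(d')-U(d)\Big\}.\tag{4}$$
*No rule in $\mathcal D$ has win odds above $\sqrt2$ against a maximizer of $U$.*

The proof is in Appendix B. Inequality (3) approximates the Mann–Whitney comparison uniformly by a transitive comparison of rank two. A different low-rank correction of the sign kernel appears in Sah and Sawhney's study of random dice.<sup>16</sup>

We express the error in (3) as the signed area of a planar path. The choice of $\theta$ makes this area split into three parts with no cross terms. Each part then reduces to a polygon that uses each of four directions at most once. Haim-Kislev<sup>17</sup> used a reduction of this last kind to compute symplectic capacities.

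**Theorem 3** (Lower bound for all methods). *Suppose $\mathcal D$ shatters two points.*

*(a) There is a population with two covariate values and seven ordered outcome categories in which every rule has deficit exactly $3-2\sqrt2$.*

*(b) For each $\tau\in(0,1)$, there is a population of the same form with effect size $\tau$ in which every rule has deficit at least $(1-\tau)\tau^2/4$.*

The proof is in Appendix C. For any class that shatters two points, Theorems 2 and 3 give
$$\sup_{\text{populations}}\ \inf_{d\in\mathcal D}\Delta(d)=3-2\sqrt2.$$
Part (b) shows that the CWL guarantee $\tau^2/4$ is optimal to first order as $\tau\to0$.

The proof of (3) uses only that $P_d\le H$, so it also gives a statement about dice. Suppose finitely many distributions on $\mathbb R$ are all bounded above by one measure of mass 2. Then one of them loses to each of the others with probability at most $2-\sqrt2$, with ties counted as one half. Theorem 3(a) shows that this constant is sharp.

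### 3.3 | Convergence rate

**Theorem 4** (Minimax deficit). *Let $\mathcal D$ be pointwise measurable with finite Vapnik–Chervonenkis dimension $\mathrm{vc}\ge2$. Consider all populations with a real-valued outcome and a known propensity score $\pi\ge\pi_0$, where $0<\pi_0\le1/2$. There is a universal constant $K$ such that*
$$3-2\sqrt2\ \le\ \inf_{\tilde d_n}\sup E\,\Delta(\tilde d_n)\ \le\ \sup E\,\Delta(\hat d_n)\ \le\ 3-2\sqrt2+K\sqrt{\frac{\mathrm{vc}}{n\pi_0}}.$$
*The suprema are over these populations, and the infimum is over all estimators with values in $\mathcal D$.*

The proof is in Appendix D.

### 3.4 | Partially ordered outcomes

Guo and Ni<sup>3</sup> suggest extending CWL to multivariate outcomes. Given a measurable strict partial order $\succ$, replace $\operatorname{sgn}(y-y')$ by $I(y\succ y')-I(y'\succ y)$ in the definitions of $B$, $N$, $V$, and $\Delta$.

**Theorem 5** (Optimality of CWL under partial orders). *Theorem 1(a) holds for every such order. If $\mathcal D$ shatters two points, there is a population with outcomes in $\mathbb R^2$, ordered componentwise, in which every rule has deficit $1/4$.*

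The proof is in Appendix C. The improvement from $5/3$ to $\sqrt2$ therefore does not extend to general partial orders.

## 4 | EXTREMAL EXAMPLES

The following populations are used in the lower bounds. In each of them, $X$ takes the two values $x_0,x_1$. The numbers are population quantities and involve no simulation.

### 4.1 | Five-category outcome

Let $x_0,x_1$ be equally likely, and let $y_1<\dots<y_5$. At $x_0$, treatment $1$ yields $y_4$ and treatment $-1$ yields $y_2$. At $x_1$, treatment $1$ yields $y_3$, while treatment $-1$ yields $y_1$ with probability $1/2+\eta$ and $y_5$ otherwise.

**TABLE 1** Values and deficits under the win indicator as $\eta\downarrow0$

| $(d(x_0),d(x_1))$ | $V$ | $C$ | $U$ | $\Delta$ |
|---|---|---|---|---|
| $(1,1)$ | 0.50 | 0.69 | 0.30 | 0.25 |
| $(1,-1)$ | 0.50 | 0.19 | 0.42 | 0 |
| $(-1,1)$ | −0.50 | 0.69 | −0.30 | 0.75 |
| $(-1,-1)$ | −0.50 | 0.19 | −0.42 | 0.50 |

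For small $\eta>0$, CWL selects $(1,1)$, which loses at odds close to $5/3$. Normalized CWL selects $(1,-1)$, which is unbeaten.

### 4.2 | Seven-category outcome

Table 2 defines a population for nonnegative $p,q,r,s$ satisfying
$$p+q+r+s=1,\qquad r(2-r)=q(p+q).\tag{5}$$

**TABLE 2** Joint probabilities $\Pr(X=x,\,Y^{(a)}=y)$

| $(x,a)$ | $y=1$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $(x_0,1)$ | $r$ | 0 | 0 | 0 | $q$ | 0 | 0 |
| $(x_0,-1)$ | 0 | 0 | $q$ | 0 | 0 | 0 | $r$ |
| $(x_1,1)$ | 0 | $(p+s)/2$ | 0 | 0 | 0 | $(p+s)/2$ | 0 |
| $(x_1,-1)$ | 0 | $s/2$ | 0 | $p$ | 0 | $s/2$ | 0 |

The four rules all have CWL value zero, yet they form a cycle with net benefit $pq$ at each step. The extremal choice is
$$p=mc\approx0.4926,\qquad q=1/m\approx0.3483,\qquad r=1-p-q\approx0.1591,\qquad s=0.\tag{6}$$
The four rows then have the same ordered supports as Efron's dice,<sup>8</sup> with different probabilities.

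### 4.3 | Bivariate outcome

Let $x_0,x_1$ be equally likely. At $x_0$, treatments $1$ and $-1$ yield $(2,4)$ and $(4,2)$. At $x_1$, they yield $(1,3)$ and $(3,1)$. Under the componentwise order, the only strict relations are $(2,4)\succ(1,3)$ and $(4,2)\succ(3,1)$. The four rules form a cycle with net benefit $1/4$.

## 5 | DISCUSSION

CWL compares each rule with a single opponent, but under the win indicator this already limits the win odds of every competitor to $5/3$. Changing the contrast cannot lower that constant. For real-valued outcomes, normalizing the value lowers it to $\sqrt2$, and no method that returns a deterministic rule can go further, whatever the sample size.

These are worst-case statements, and normalized CWL need not have a smaller deficit than CWL in a given population. Its score $\hat u_i-t\hat g_i$ also need not be monotone in the outcome. If another rule in the class has stochastically larger outcomes than the selected one, it can be substituted without increasing the deficit. Theorem 4 assumes exact optimization and known propensity scores, so it does not cover hinge-loss fits or estimated propensities.

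The restriction to deterministic rules matters. For a finite class, the minimax theorem gives an unbeaten lottery over rules, to be drawn afresh for each patient. This is the maximal lottery of social choice theory.<sup>18</sup> The constant $\sqrt2$ is therefore the exact worst-case cost of requiring a single rule.

We have not determined the optimal guarantee as a function of the effect size $\tau$, or for three or more treatments.

## REFERENCES

1. Qian M, Murphy SA. Performance guarantees for individualized treatment rules. *Ann Stat.* 2011;39(2):1180-1210.
2. Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *J Am Stat Assoc.* 2012;107(499):1106-1118.
3. Guo X, Ni A. Contrast weighted learning for robust optimal treatment rule estimation. *Stat Med.* 2022;41:5379-5394.
4. Buyse M. Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Stat Med.* 2010;29:3245-3257.
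5. Brunner E, Vandemeulebroecke M, Mütze T. Win odds: an adaptation of the win ratio to include ties. *Stat Med.* 2021;40:3367-3384.
6. Petit F, Biau G, Porcher R. Optimal treatment regimes for the net benefit of a treatment. Preprint, 2025.
7. Parnas D, Even M, Josse J, Shalit U. Preference-based conditional treatment effects and policy learning. arXiv:2602.03823, 2026.
8. Gardner M. The paradox of the nontransitive dice and the elusive principle of indifference. *Sci Am.* 1970;223(6):110-114.
9. Usiskin Z. Max-min probabilities in the voting paradox. *Ann Math Stat.* 1964;35:857-862.
10. Trybuła S. On the paradox of n random variables. *Zastos Mat.* 1965;8:143-156.
11. Komisarski A. Nontransitive random variables and nontransitive dice. *Am Math Mon.* 2021;128:423-434.
12. Brown BM, Hettmansperger TP. Kruskal–Wallis, multiple comparisons and Efron dice. *Aust N Z J Stat.* 2002;44:427-438.
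13. Chew SH. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica.* 1983;51:1065-1092.
14. Fishburn PC. Transitive measurable utility. *J Econ Theory.* 1983;31:293-317.
15. Dinkelbach W. On nonlinear fractional programming. *Manag Sci.* 1967;13:492-498.
16. Sah A, Sawhney M. The intransitive dice kernel. arXiv:2302.11293, 2023.
17. Haim-Kislev P. On the symplectic size of convex polytopes. *Geom Funct Anal.* 2019;29:440-463.
18. Charikar M, Ramakrishnan P, Wang K. Approximately dominating sets in elections. arXiv:2504.20372, 2025.
19. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes.* New York: Springer; 1996.

## APPENDIX A. PROOF OF THEOREM 1 (EXACT GUARANTEE OF CWL)

**Part (a).** Put $\mu=P_{d'}-P_d$ and $\nu=P_{d'}-P_{-d}$. Then $P_d=(H+\nu-\mu)/2$, and (1) gives $V(d')-V(d)=B(\mu,H)$. By antisymmetry,
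$$N(d',d)=B(\mu,P_d)=\tfrac12\{V(d')-V(d)\}+\tfrac12B(\mu,\nu).$$

Both $\mu$ and $\nu$ have mass zero. If either vanishes, we are done. Otherwise, write their Jordan decompositions as $\mu=s(\mu_+-\mu_-)$ and $\nu=s'(\nu_+-\nu_-)$, with $\mu_\pm,\nu_\pm$ probability measures. Only patients with $d(X)\ne d'(X)$ contribute to $\mu$, and only the others contribute to $\nu$. Hence $s+s'\le\tau$.

Draw independent $Z_1,Z_2,Z_3,Z_4$ from $\mu_+,\nu_+,\mu_-,\nu_-$, respectively. With $h$ the win indicator,
$$B(\mu,\nu)=ss'\,E\{h(Z_1,Z_2)+h(Z_2,Z_3)+h(Z_3,Z_4)+h(Z_4,Z_1)\}.$$
If three of the four terms equal $1$, transitivity forces the fourth to equal $-1$. The sum is therefore at most 2, and $B(\mu,\nu)\le2ss'\le\tau^2/2$.

**Part (b).** We use the population of Section 4.1 and choose its outcome values to suit $h$. Fix $y_1<y_\infty$. Given $y_i<y_\infty$, put
$$h_i=\lim_{y\uparrow y_\infty}h(y,y_i)\in(0,\infty),$$
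and choose $y_{i+1}\in(y_i,y_\infty)$ with $h(y_{i+1},y_i)\ge(1-\eta/2)h_i$. Monotonicity and antisymmetry give $h_1\ge\dots\ge h_4$ and
$$(1-\eta/2)h_i\le h(y_j,y_i)\le h_i\qquad(i<j).$$

The masses of $H$ at $y_1,\dots,y_5$ are $\frac14+\frac\eta2,\frac12,\frac12,\frac12,w$, where $w=\frac14-\frac\eta2$. Replace $h(y_j,y_i)$ by $h_i$ and $h(y_i,y_j)$ by $-h_i$ for all $i<j$, and let $\bar u_j$ be the resulting value of $u_h(y_j)$. Then $|u_h(y_j)-\bar u_j|\le\eta h_1$, and
$$\bar u_3-\bar u_1=2h_1+\tfrac12h_2-(\tfrac12+w)h_3\ge\tfrac74h_1,\qquad\bar u_5-\bar u_3=(1+w)h_3+\tfrac12h_4\le\tfrac74h_1.$$
It follows that
$$u_h(y_3)-(\tfrac12+\eta)u_h(y_1)-(\tfrac12-\eta)u_h(y_5)\ge\tfrac72\eta h_1-2\eta h_1>0.$$
Also $u_h(y_4)>u_h(y_2)$, by monotonicity and $h(y_4,y_3)>0>h(y_2,y_3)$.

By (1), every maximizer of $V_h$ therefore has pattern $(1,1)$. The net benefit of pattern $(1,-1)$ over it is $\frac14+(\frac14-\frac\eta2)-(\frac14+\frac\eta2)=\frac14-\eta$. ∎

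## APPENDIX B. PROOF OF THEOREM 2 (GUARANTEE OF NORMALIZED CWL)

Let $T=2-2\theta=m-2$. We use the identities
$$m^2=\sqrt2/c=4+3\sqrt2,\qquad(1+c)^2=8c.$$

**Lemma 1** (Planar inequality). *Let $\gamma:[0,2]\to\mathbb R^2$ be Lipschitz, with $\gamma(0)=\gamma(2)=0$ and $\|\gamma'\|_1\le1$ almost everywhere. Put $\delta=\{\gamma(2-\theta)-\gamma(\theta)\}/m$. Then*
$$J(\gamma):=\frac12\int_0^2\det(\gamma,\gamma')\,du-\int_0^2\det(\gamma,\delta)\,du\le c.$$

### B.1 | Reduction to Lemma 1

Let $H^{-1}$ be the quantile function of $H$ on $(0,2)$. The pooled rank under $P_d$ has density
$$p_d(u)=\frac{dP_d}{dH}\{H^{-1}(u)\}\in[0,1],$$
and $p_{-d}=1-p_d$. These densities are constant on each interval that corresponds to an atom of $H$. Tied pairs therefore contribute zero to both sides of
$$N(d',d)=\iint\operatorname{sgn}(u-u')\,p_{d'}(u)p_d(u')\,du\,du'.$$

Put $f=2p_d-1$, $g=2p_{d'}-1$, $F(u)=\int_0^uf$, and $G(u)=\int_0^ug$. Then $F(2)=G(2)=0$. Abbreviate $V(d),C(d)$ by $V,C$, and $V(d'),C(d')$ by $V',C'$. Expanding the last display gives
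$$V=-\int F,\qquad V'=-\int G,\qquad N(d',d)=\frac12\int Fg+\frac{V'-V}2.$$
The increments of $F$ and $G$ over $[\theta,2-\theta]$ are $2C-T$ and $2C'-T$.

Take $\gamma=(F+G,\,G-F)/2$, so that $\|\gamma'\|_1=\max(|f|,|g|)\le1$. The linear map from $(F,G)$ to $\gamma$ has determinant $1/2$. Hence
$$J(\gamma)=\frac12\int Fg-\frac{V'(2C-T)-V(2C'-T)}{2m}.$$
Since $m-T=2$, we obtain
$$N(d',d)=J(\gamma)+\frac{V'(1+C)-V(1+C')}m.$$
Lemma 1 gives one side of (3), and exchanging $d$ and $d'$ gives the other. Inequality (4) follows because $C,C'\le T$ and $(1+T)^2/m<1.22$.

### B.2 | Proof of Lemma 1

**Step 1: splitting the area.** The hypotheses and $J$ are invariant under quarter turns, and under a coordinate reflection combined with time reversal. We may thus assume that $\delta=(k,l)$ with $k\ge l\ge0$. In this proof, write
$$\sigma=k+l,\qquad j=k-l,\qquad a=mk,\qquad z=ml.$$
The speed constraint gives $a+z\le T$, so $\sigma<0.304$ and $l<0.152$.

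Put $v=\gamma'-\delta$. For an interval $I$, define
$$\mathcal A(I)=\frac12\iint_{u<u',\ u,u'\in I}\det\{v(u),v(u')\}\,du\,du'.$$
Integration by parts gives
$$\mathcal A([0,2])=\frac12\int_0^2\det\{\gamma(u)-u\delta,\ \gamma'(u)-\delta\}\,du=J(\gamma).$$

Let $I_1=[0,\theta]$, $I_2=[\theta,2-\theta]$, $I_3=[2-\theta,2]$, and $\zeta_i=\int_{I_i}v$. Then $\zeta_2=(m-T)\delta=2\delta$ and $\zeta_3=-4\delta-\zeta_1$. The cross terms cancel:
$$\det(\zeta_1,\zeta_2)+\det(\zeta_1,\zeta_3)+\det(\zeta_2,\zeta_3)=(2-4+2)\det(\zeta_1,\delta)=0.$$
Therefore
$$J(\gamma)=\mathcal A(I_1)+\mathcal A(I_2)+\mathcal A(I_3).\tag{B1}$$

**Step 2: reduction to polygons.** Let $e_1,\dots,e_4$ be $(1,0),(0,1),(-1,0),(0,-1)$, and put $v_i=e_i-\delta$. These four vectors are in counterclockwise order. Writing $[ii']=\det(v_i,v_{i'})$, we have
$$[12]=1-\sigma,\quad[23]=1+j,\quad[34]=1+\sigma,\quad[41]=1-j,\quad[24]=2k,\quad[31]=2l.$$

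Write $\gamma'=\sum_i\varphi_ie_i$ with measurable $\varphi_i\ge0$ that sum to one. Then $v=\sum_i\varphi_iv_i$. For a given interval $I$, put $n_i=\int_I\varphi_i$. For each $n_i>0$, draw an independent time $S_i$ with density $\varphi_i/n_i$ on $I$. Then
$$\mathcal A(I)=\frac12\sum_{i\ne i'}n_in_{i'}[ii']\Pr(S_i<S_{i'}).$$
This is the expected signed area of the polygon with sides $n_iv_i$, taken in the order of the $S_i$ and followed by the closing side $-\sum_in_iv_i$.

It is classical that the counterclockwise order of the sides maximizes the signed area of a closed polygon. We include a proof. Suppose the nonzero sides have lengths $\ell_i$ and unit directions $o_i$, and let $\mathcal S$ be the signed area. For any fixed side, $2\mathcal S$ is the sum of the determinants of all pairs of other sides, ordered as they are met after that side. Multiplying by the length of the fixed side and summing gives
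$$2\mathcal S\sum_i\ell_i=\sum_{i<i'<i''}\ell_i\ell_{i'}\ell_{i''}\{\det(o_i,o_{i'})+\det(o_{i'},o_{i''})+\det(o_{i''},o_i)\}.$$
Each expression in braces is twice the signed area of a triangle inscribed in the unit circle. Reordering the sides can change only its sign, and all these expressions are nonnegative in counterclockwise order.

Consequently, $\mathcal A(I)$ is at most the area given by some cyclic shift of the order $1234$, with the same durations $n_i$.

**Step 3: the middle interval.** On $I_2$ the closing side is $-2\delta$. Its direction lies between $v_3$ and $v_4$, because $-(1+\sigma)\delta=kv_3+lv_4$. Thus $4123$ is an optimal order. This also holds if $\delta=0$, when all cyclic shifts have the same area. Hence
$$2\mathcal A(I_2)\le(1-j)n_4n_1+(1-\sigma)n_1n_2+(1+j)n_2n_3-(1+\sigma)n_3n_4-2kn_2n_4-2ln_1n_3.$$
The constraints $n_1-n_3=a$, $n_2-n_4=z$, and $\sum_in_i=T$ give
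$$n_1=a+n_3,\qquad n_2=\frac{T-mj}2-n_3,\qquad n_4=\frac{T-m\sigma}2-n_3.$$
Substituting and using $la=kz$,
$$\mathcal A(I_2)\le\frac{a(T-a)}2-\frac{k(T^2-a^2+z^2)}4+\kappa n_3-n_3^2,$$
where
$$\kappa=\frac{(1+j)(T-mj)}2-(1-j)a=\frac T2-a-j\Big(1+\frac{mj}2-a\Big)\le\frac T2-a.$$
The last inequality uses $a\le T<1$. With $(\cdot)_+$ denoting the positive part, we conclude that
$$\mathcal A(I_2)\le\frac{a(T-a)}2-\frac{k(T^2-a^2+z^2)}4+\frac{(T/2-a)_+^2}4.\tag{B2}$$

**Step 4: the outer intervals.** The values of $n_3-n_1$ on $I_1$ and $I_3$ add up to $a$. We account for this constraint with the multiplier
$$\lambda=\varepsilon j,\qquad\varepsilon=1/c-2m\approx0.086427.$$
For a cyclic order with $\sum_in_i=\theta$, let $Q$ be twice the polygon area minus $2\lambda(n_3-n_1)$. We bound $Q$ over all such orders and durations.

The product of the first and last durations has a negative coefficient in $Q$. Thus $Q$ is convex when time is transferred between these two, and we may assume that one of them is zero. This leaves four cases:
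$$\begin{aligned}
Q_{234}&=(1+j)n_2n_3+(1+\sigma)n_3n_4+2kn_2n_4-2\lambda n_3,\\
Q_{341}&=(1+\sigma)n_3n_4+(1-j)n_4n_1+2ln_3n_1-2\lambda(n_3-n_1),\\
Q_{123}&=(1-\sigma)n_1n_2+(1+j)n_2n_3-2ln_1n_3-2\lambda(n_3-n_1),\\
Q_{412}&=(1-j)n_4n_1+(1-\sigma)n_1n_2-2kn_2n_4+2\lambda n_1.
\end{aligned}$$
Since $\sigma\ge j\ge0$, moving all time from direction 2 to direction 4 bounds each of $Q_{123}$ and $Q_{412}$ by a value of $Q_{341}$.

In $Q_{341}$, write $n_4=(\theta-w)/2$ and $n_3=(\theta+w)/2-n_1$. Then
$$Q_{341}=\frac{(1+\sigma)(\theta^2-w^2)}4-\lambda(\theta+w)+n_1\{\sigma w-j(\theta-4\varepsilon)-2ln_1\}.$$
We have $\theta-4\varepsilon\ge\theta/3\ge n_1/3$ and $\sigma=j+2l<1/3$. The last term is therefore at most
$$\sigma n_1(w-n_1/3)\le\tfrac34\sigma w_+^2\le\tfrac14w_+^2.$$
If $w\le0$, then $Q_{341}$ is at most its value at $n_1=0$ with the same $w$. If $w>0$, it is at most its value at $n_1=w=0$. Both bounds are values of $Q_{234}$ with $n_2=0$.

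It remains to bound $Q_{234}$. Put $\rho=2+k-l^2/k\ge2$, with $l^2/k=0$ when $k=0$. Writing $y=n_4-n_2$ and maximizing first over real $y$ and then over real $n_3$,
$$\begin{aligned}
Q_{234}&=(1+k)n_3(\theta-n_3)+ln_3y+\frac k2\{(\theta-n_3)^2-y^2\}-2\lambda n_3\\
&\le\frac{k\theta^2}2+(\theta-2\lambda)n_3-\frac{\rho n_3^2}2\ \le\ \frac{k\theta^2}2+\frac{(\theta-2\lambda)^2}{2\rho}.
\end{aligned}$$
Apply this bound on both outer intervals, and put $\Lambda=\lambda-\theta/2+\rho a/4$. We obtain
$$\mathcal A(I_1)+\mathcal A(I_3)\le\frac{k\theta^2}2+\frac{(\theta-2\lambda)^2}{2\rho}+\lambda a=\frac{k\theta^2}2+\frac{\theta a}2-\frac{\rho a^2}8+\frac{2\Lambda^2}\rho.\tag{B3}$$

**Step 5: combining the bounds.** Insert (B2) and (B3) in (B1), and use $\rho\ge2$ together with
$$\rho a^2=(2+k)a^2-kz^2,\qquad T+\theta=\frac m2,\qquad\frac{\theta^2}2-\frac{T^2}4=1-\frac{m^2}8.$$
This gives
$$J(\gamma)\le\Big\{\Big(1+\frac{m^2}8\Big)k-\frac{3m^2k^2}4+\frac{m^2k^3}8\Big\}-\frac{kz^2}8+\frac{(T/2-a)_+^2}4+\Lambda^2.$$

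Put $x=m(c-k)$. The identities for $m$ and $c$ show that the cubic in braces equals $c-(4\sqrt2-k)x^2/8$. They also show that $\Lambda$ vanishes at $(k,l)=(c,0)$, so
$$\Lambda=-(\beta x+\omega),\qquad\beta=\frac\varepsilon m+\frac{2+k+c}4,\qquad\omega=l\Big(\varepsilon+\frac{ml}4\Big).$$
Since $l<0.152$, we have $0\le\omega\le0.2\,l$. Also $m^2>8$ and $mc-T/2>0.057$. It therefore suffices to prove
$$(\beta x+\omega)^2+\frac{(x-0.057)_+^2}4\le\frac{4\sqrt2-k}8x^2+kl^2.\tag{B4}$$

Suppose first that $x\le0$. Then $c\le k<0.304$ and $\beta<0.65$. The left side of (B4) is at most $\beta^2x^2+\omega^2\le0.43x^2+0.04l^2$. The right side is at least $0.66x^2+0.17l^2$, so (B4) holds.

Now suppose that $x>0$. Then $k<c$, so $\beta<0.616$, $\beta^2<0.38$, and $(4\sqrt2-k)/8>0.68$. It is enough to show that
$$1.232\,x\omega+\omega^2-kl^2+\frac{(x-0.057)_+^2}4\le0.3x^2.\tag{B5}$$

If $x\le0.15$, then $k>0.119$. The first three terms of (B5) sum to at most $0.25xl-0.079l^2\le0.2x^2$. The fourth is at most $(0.62x)^2/4\le0.1x^2$.

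If $x>0.15$, then $l\le k<0.12$ and $\omega<0.021$. The left side of (B5) is at most $x^2/4-0.0025x+0.0013$. This is less than $0.3x^2$, because $0.05x^2+0.0025x>0.0015$.

Thus (B4) holds in all cases, which proves Lemma 1 and Theorem 2. ∎

## APPENDIX C. PROOFS OF THEOREMS 3 AND 5 (LOWER BOUNDS)

For a population supported on $x_0,x_1$, define
$$\mu_i=\Pr(X=x_i,\,Y^{(1)}\in\cdot\,)-\Pr(X=x_i,\,Y^{(-1)}\in\cdot\,),\qquad i=0,1.$$
Then $P_d=\{H+d(x_0)\mu_0+d(x_1)\mu_1\}/2$. If $B(\mu_0,H)=B(\mu_1,H)=0$, bilinearity gives
$$N(d',d)=\tfrac14\{d'(x_0)d(x_1)-d'(x_1)d(x_0)\}\,B(\mu_0,\mu_1).$$
For each $d$, the expression in braces takes both values $\pm2$ as $d'$ ranges over the four patterns. Hence every rule has
$$\Delta(d)=\tfrac12|B(\mu_0,\mu_1)|.\tag{C1}$$

**Proof of Theorem 3.** In Table 2, the masses of $H$ are $(r,\ p/2+s,\ q,\ p,\ q,\ p/2+s,\ r)$. The score $u(y)=\int\operatorname{sgn}(y-y')H(dy')$ is antisymmetric about $y=4$, with $u(5)=p+q$ and $u(7)=2-r$. Since $\mu_1$ is symmetric about 4, we have $B(\mu_1,H)=0$. By (5),
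$$B(\mu_0,H)=2q(p+q)-2r(2-r)=0.$$
At $y=1,3,5,7$, the integral $\int\operatorname{sgn}(y-y')\mu_1(dy')$ equals $0,p,-p,0$. Therefore $B(\mu_0,\mu_1)=-2pq$, and every rule has deficit $pq$ by (C1). The effect size is $p+q+r$.

For part (a), use (6). Then $pq=c$, $p=\sqrt2\,q$, and
$$(p+q)(p+2q)=(4+3\sqrt2)q^2=1.$$
Hence $r(2-r)=1-(p+q)^2=q(p+q)$, so (5) holds.

For part (b), take $s=1-\tau$ and $p=q=(\tau-r)/2$. By the intermediate value theorem, some $r\in(0,\tau)$ solves $r(2-r)=(\tau-r)^2/2$, which is (5). This root satisfies $r\le\tau^2/2$. Hence
$$pq\ge\frac{\tau^2(1-\tau/2)^2}4\ge\frac{(1-\tau)\tau^2}4.\qquad∎$$

**Proof of Theorem 5.** The proof of Theorem 1(a) uses only antisymmetry and transitivity of the comparison, so it applies to any strict partial order. In the population of Section 4.3, $H$ gives mass $1/2$ to each of the four outcomes. Their scores against $H$ are $1/2$ for both outcomes at $x_0$ and $-1/2$ for both outcomes at $x_1$. Thus $B(\mu_0,H)=B(\mu_1,H)=0$. Each of the two comparable pairs contributes $1/4$ to $B(\mu_0,\mu_1)$. By (C1), every rule has deficit $1/4$. ∎

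## APPENDIX D. PROOF OF THEOREM 4 (MINIMAX DEFICIT)

The lower bound follows from Theorem 3(a) with $\pi\equiv1/2$, since every possible output of an estimator then has deficit $c$.

For the upper bound, let $\hat P_d$ place mass $I(A_i=d(X_i))/(n\pi_i)$ at each $Y_i$. It is unbiased for $P_d$, and $\hat P_d+\hat P_{-d}=\hat H$. Define
$$\epsilon_n=\sup_{d\in\mathcal D\cup(-\mathcal D)}\ \sup_y\big|(\hat P_d-P_d)(-\infty,y]\big|.$$
By taking limits, $\epsilon_n$ also bounds the errors on $(-\infty,y)$ and on $\mathbb R$.

We use a standard consequence of the Vapnik–Chervonenkis entropy bound and the maximal inequality of van der Vaart and Wellner<sup>19</sup> (Theorems 2.6.4 and 2.14.1). If $\mathcal G$ is a pointwise measurable class of sets of dimension $b\ge1$ and $\psi\ge0$ is square integrable, then
$$E\sup_{G\in\mathcal G}\big|(\mathbb P_n-\mathbb P)(\psi I_G)\big|\le K_0\sqrt{b\,E\psi^2/n}$$
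for a universal $K_0$, where $\mathbb P_n$ is the empirical distribution of $n$ draws from $\mathbb P$. The sets $\{A=\pm d(X),\,Y\le y\}$ have dimension at most a universal multiple of $\mathrm{vc}$. The function $\psi=1/\pi(A,X)$ satisfies $E\psi^2\le2/\pi_0$. Hence
$$E\epsilon_n\le K_1\sqrt{\mathrm{vc}/(n\pi_0)}\tag{D1}$$
for a universal $K_1$.

Suppose $\epsilon_n\le1$. We have $\hat V(d)=B(\hat P_d,\hat P_{-d})$. For any $y'$, the integral of $\operatorname{sgn}(\cdot-y')$ against $\hat P_{\pm d}-P_{\pm d}$ is at most $3\epsilon_n$ in absolute value. Therefore
$$|\hat V(d)-V(d)|\le3\epsilon_n(1+\epsilon_n)+3\epsilon_n\le9\epsilon_n.$$

Next, let $L_d(u)=\int_0^up_d$. Define $\hat L_d$ in the same way from $\hat P_d$ and $\hat H$, and extend it as a constant beyond $\hat H(\mathbb R)$. Both functions are 1-Lipschitz, and their increments over $[\theta,2-\theta]$ are $C(d)$ and $\hat C(d)$.

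For $u\in(0,2)$, choose $y$ and $\xi\in[0,1]$ with $u=H(-\infty,y)+\xi H\{y\}$, and put $\tilde u=\hat H(-\infty,y)+\xi\hat H\{y\}$. Then $|\tilde u-u|\le2\epsilon_n$, and
$$L_d(u)=P_d(-\infty,y)+\xi P_d\{y\},\qquad\hat L_d(\tilde u)=\hat P_d(-\infty,y)+\xi\hat P_d\{y\}.$$
These two quantities differ by at most $\epsilon_n$. Thus $|\hat L_d(u)-L_d(u)|\le3\epsilon_n$, and so $|\hat C(d)-C(d)|\le6\epsilon_n$.

Since $|V|\le1$ and $C,\hat C\ge0$, it follows that $\sup_{\mathcal D}|\hat U-U|\le15\epsilon_n$. Hence $\sup_{\mathcal D}U-U(\hat d_n)\le30\epsilon_n$, and (4) gives
$$\Delta(\hat d_n)\le c+37\epsilon_n.$$
This inequality is trivial when $\epsilon_n>1$. Taking expectations and applying (D1) completes the proof. ∎
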